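# Power-law tails of *a priori* and *a posteriori* breakthrough times in smooth three-dimensional lognormal Darcy flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rare it is for a contaminant particle to arrive late in a lognormal groundwater model. Consider a three-dimensional flow cell with periodic sides and a Matérn prior of sufficiently large finite smoothness. We prove that the breakthrough time from a fixed inlet point exceeds $t$ with probability $t^{-12+o(1)}$. For uniform release in the cell, the probability is $t^{-11+o(1)}$. The exponents do not depend on the variance or the correlation length, and finitely many noisy observations of the water table do not change them. For release at an interior point, we prove a lower bound of order $t^{-11}$ for every finite positive smoothness. In the planar cell, by contrast, the tail is of lognormal type whenever the smoothness exceeds one. The main ingredient is a deterministic result: outside a negligible volume, slow particles must pass through places where both the velocity and its gradient almost vanish.

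## 1. Introduction

Risk assessments for groundwater systems are often expressed through the time a contaminant particle needs to cross an aquifer. The conductivity is uncertain and is commonly modelled by a lognormal random field, so this breakthrough time is a random variable. Its lower tail describes early contamination. Its upper tail describes how long contamination persists, and it decides which moments a Monte Carlo method can estimate.

There is a substantial computational literature on this quantity; see [9, 12, 13]. Cui, Dolgov and Scheichl [10] use deep importance sampling to estimate very small *a priori* and *a posteriori* probabilities of early breakthrough in a planar flow cell. We study the opposite tail of the same quantity, in the physical dimension three.

Multiplying the conductivity by a constant divides the breakthrough time by that constant. One might therefore expect a lognormal tail, produced by unusually impermeable samples. This is correct in the planar cell, but we show that it fails in three dimensions, however small the variance. There, conductivities of bounded contrast produce almost degenerate stagnation points with polynomially small probability, and these hold particles for a long time.

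For sufficiently smooth Matérn priors and periodic sides, we find the exact exponent: the breakthrough time from the inlet has finite moments of order $q<12$ and infinite moments of order $q>12$. To our knowledge, no tail exponent for late arrival in lognormal Darcy flow has been established before. The harder half is the upper bound, which must control every way of delaying a particle, including slow motion along curves of near-stagnation. We obtain it without classifying singularities.

Section 2 states the model and the results. Section 3 analyses slow paths in a fixed medium. Section 4 bounds the probability that the medium contains a trap. Section 5 derives the tail estimates, and Section 6 lists what remains open. Two elliptic lemmas and the planar case are proved in the appendices.

## 2. Background and main results

### 2.1. Problem setup

Let $d\in\{2,3\}$ and $D=(0,1)\times(\mathbb R/\mathbb Z)^{d-1}$. We call $\{x_1=0\}$ the inlet and $\{x_1=1\}$ the outlet. Given a conductivity $\kappa=e^g$, the potential $u$, which is the negative of the water table, solves
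$$
\nabla\cdot(\kappa\nabla u)=0\ \text{ in }D,\qquad u|_{x_1=0}=0,\quad u|_{x_1=1}=1. \tag{2.1}
$$
Particles follow $\dot X=\kappa\nabla u(X)$. The breakthrough time $\tau(x)\in[0,\infty]$ is the time at which the particle released at $x$ reaches the outlet.

The prior is the periodic Matérn field
$$
g=\sum_j\sigma_j\xi_je_j,\qquad \sigma_j=\sigma\,(1+L^2\omega_j^2)^{-\nu/2-d/4},\qquad \sigma,L,\nu\in(0,\infty). \tag{2.2}
$$
Here the $\xi_j$ are independent standard normal variables, and $(e_j)$ is the real trigonometric basis of $(\mathbb R/2\mathbb Z)\times(\mathbb R/\mathbb Z)^{d-1}$, with $-\Delta e_j=\omega_j^2e_j$. The field is stationary, its samples belong to $C^s$ for all $s<\nu$, and its Cameron–Martin space contains all smooth functions. For $\nu>1$ the velocity is Lipschitz. For $\nu\le1$ we define $\tau(x)$ as the infimum over all paths from $x$.

The posterior is obtained by observing finitely many point values or local averages of $u$ with nondegenerate Gaussian noise. In the next three statements, $\mathbb P$ denotes either the prior or such a posterior.

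### 2.2. Results

**Theorem 2.1.** *There is an absolute constant $\nu_0$ with the following property. Let $d=3$, $\nu_0\le\nu<\infty$ and $\sigma,L>0$. Then, as $t\to\infty$,*
$$
\mathbb P\{\tau(x)>t\}=t^{-12+o(1)}\quad\text{for every inlet point }x,
\qquad
\int_D\mathbb P\{\tau(x)>t\}\,dx=t^{-11+o(1)}.
$$

The value of $\nu_0$ given by the proof is large, and we have not optimized it. The lower bound for interior release needs no such restriction. In particular, it covers $\nu=1/2$, the smoothness of the exponential covariance.

**Theorem 2.2.** *Let $d=3$ and $\sigma,L,\nu\in(0,\infty)$. For every $x\in D$ there is $c>0$ such that $\mathbb P\{\tau(x)>t\}\ge ct^{-11}$ for all $t\ge1$. This also holds in the unit cube with no-flux sides.*

**Proposition 2.3.** *Let $d=2$ and $\nu>1$. For every release point off the outlet, there are $c,C>0$ such that, for large $t$,*
$$
e^{-C\log^2t}\le\mathbb P\{\tau(x)>t\}\le e^{-c\log^2t}.
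$$

The exponent 11 has a simple origin. A particle needs time of order $t$ to leave a ball of radius $1/t$ if, at its centre, the gradient of $u$ is $O(t^{-2})$ and the Hessian is $O(t^{-1})$. The gradient has three components. The Hessian has five free components, because (2.1) determines its trace. This suggests a probability $t^{-6}t^{-5}$.

Several earlier works are relevant. Alberti, Bal and Di Cristo [1] showed that three-dimensional conductivities can create critical points for prescribed boundary data, in contrast with the plane [2]. For fixed flows, passage times near hyperbolic and degenerate stagnation points are studied in [14, 17]. The principle that rare degeneracies produce universal exponents in a random family is due to Berry [4]. In hydrology, power-law waiting times are widely used as a modelling assumption [3]. Our upper bound uses Yomdin's quantitative Sard theorem [16], and the use of polynomial curves of high degree to make losses subpolynomial is inspired by [15].

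### 2.3. Conventions

Since $0\le u\le1$, the likelihood of any fixed data set lies between two positive constants. It therefore suffices to prove all three statements for the prior. We take $d=3$ until Appendix C.

For the upper bound, let $\nu\ge20$, let $n$ be the largest integer below $\nu$, and set
$$
M=\sqrt{\log t}\,\log\log t,\qquad \mathcal G_t=\{\|g\|_{C^n}\le M\}.
$$
By Fernique's theorem, $\mathbb P(\mathcal G_t^c)$ decays faster than every power of $t$. Also, $\exp(M^{2-c})=t^{o(1)}$ for each $c>0$. On $\mathcal G_t$, Schauder estimates at scale $1/M$ for $\Delta u+\nabla g\cdot\nabla u=0$ give
$$
\|u\|_{C^n(\overline D)}\le M^C. \tag{2.3}
$$
Throughout, $t$ is large. Constants and $o(1)$ terms may depend on the prior and on fixed auxiliary parameters, but not on the sample $g\in\mathcal G_t$. An *absolute* constant depends on none of these.

## 3. From slow paths to traps

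### 3.1. Setup

This section is deterministic. Fix $g\in\mathcal G_t$ and $a\in(0,1)$ with $a(n-3)>20$, and put $r=t^{-a}$.

We use the gradient flow $\dot X=\nabla u(X)$, whose clock differs from physical time by a factor between $e^{-M}$ and $e^M$. An *arc* is a compact piece of a trajectory on which $|\nabla u|\ge t^{-5}$. Write $[u]_\gamma$ for the increase of $u$ along an arc $\gamma$. The Cauchy–Schwarz inequality gives
$$
\operatorname{duration}(\gamma)\ge\operatorname{length}(\gamma)^2/[u]_\gamma. \tag{3.1}
$$
Define the *trap set*
$$
S_\varepsilon=\{x\in\overline D:\ |\nabla u|\le\varepsilon,\ \ |\nabla^2u|\le\varepsilon,\ \ |(\nabla u\cdot\nabla)\nabla^2u|\le\varepsilon^2\}.
$$

**Proposition 3.1.** *Fix $\eta\in(0,1)$. There is a set $Z$ with $|Z|\le t^{-12}$ such that every arc of diameter at most $r$ and duration $T\ge t^{1/2}$ contains a subarc of duration at least $Tt^{-\eta}$ that lies in $Z$ or lies in $S_{t^\eta/T}$.*

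We will enclose part of the arc in successively thinner tubes, losing very little length at each step. Either this process stops at a trap, or the tubes acquire negligible total volume.

Let $P$ be the Taylor polynomial of $u$ of degree $n-1$ at a point of $\overline D$, and let $B$ be the ball of radius $20r$ about that point. By (2.3) and a Taylor expansion of the equation,
$$
\|u-P\|_{C^3(B\cap\overline D)}\le t^{-20},\qquad |\Delta P|\le CM|\nabla P|+t^{-20}\ \text{ on }B. \tag{3.2}
$$

Yomdin's theorem [16] states that, for a polynomial of degree at most $n$ on a ball of radius $\ell$ in $\mathbb R^3$, the values taken where the gradient is at most $\delta$ can be covered by $C(n)$ intervals of length $\delta\ell$.

**Lemma 3.2.** *Let $B$ be a ball of radius $\ell\le10r$ centred in $\overline D$. For $\delta\ge t^{-5}$, the values of $u$ on $B\cap\{|\nabla u|\le\delta\}$ can be covered by $C$ intervals of length $\delta\ell$. Every arc has length at most $C\ell\log t$ inside $B$.*

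*Proof.* The first claim follows from Yomdin's theorem, since $|\nabla(u-P)|\le t^{-20}$. Along an arc, $u$ increases at rate $|\nabla u|$ per unit length. The part of the arc in $B$ with speed in $(\delta/2,\delta]$ therefore has length at most $C\ell$. There are $O(\log t)$ dyadic speeds. ∎

### 3.2. From slow arcs to tubes

In orthonormal coordinates $(s,y)\in\mathbb R\times\mathbb R^2$, a *tube* of length $\ell$ and width $w$ is a set
$$
\{(s,c(s)+z):\ s\in J,\ |z|\le w\},
$$
where $J$ is an interval of length $\ell$ and the axis $c$ is a polynomial. The tube is *straight* if $c$ is constant. An arc *crosses* a tube if it lies in the tube and joins its two end sections.

**Lemma 3.3.** *Fix $\varepsilon_0,\eta\in(0,1)$. There is a family of straight tubes, with $\ell\le r$, $w=\varepsilon_0\ell$ and total volume at most $C\log t$, with the following property. Every arc of diameter at most $r$ and duration $T\ge t^{1/2}$ has a subarc $\gamma$ that crosses one of these tubes and satisfies*
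$$
\ell^2/[u]_\gamma\ge Tt^{-\eta/3}.
$$

*Proof.* Let $\gamma_0$ be the given arc. For a subarc $I$, let $\mu(I)$ be the time it spends at speeds in $(\delta/2,\delta]$. Choose a dyadic speed $\delta\ge t^{-5}$ such that $\mu(\gamma_0)\ge cT/\log t$. Lemma 3.2 gives
$$
\mu(I)\le C\delta^{-1}\operatorname{diam}(I)\log t. \tag{3.3}
$$

Put $\theta=\eta/40$, and let $I$ maximize $\mu(I)/\operatorname{diam}(I)^\theta$. A maximizer exists by (3.3). It satisfies $\mu(I)\ge\mu(\gamma_0)\operatorname{diam}(I)^\theta$. Together with (3.3), this gives
$$
\operatorname{diam}I\ge t^{-10},\qquad \mu(I)\ge\mu(\gamma_0)t^{-\eta/4}.
$$
By Lemma 3.2 and the monotonicity of $u$, some subarc $I'\subset I$ satisfies
$$
\mu(I')\ge c\mu(I),\qquad [u]_{I'}\le\delta\operatorname{diam}I.
$$
Maximality of $I$ forces $\operatorname{diam}I'\ge c\operatorname{diam}I$. Since $[u]_{I'}\ge\delta^2\mu(I')/4$, we obtain
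$$
\frac{(\operatorname{diam}I')^2}{[u]_{I'}}\ge \frac{c\operatorname{diam}I}{\delta}\ge c\mu(I). \tag{3.4}
$$

Next we straighten the arc. For a small fixed $\vartheta>0$, let $I''\subset I'$ maximize $\operatorname{chord}/\operatorname{length}^{1-\vartheta}$, and let $b$ be the length of its chord. Then
$$
b^\vartheta\ge\operatorname{diam}(I')/\operatorname{length}(I')^{1-\vartheta},
$$
so $b\ge(\log t)^{-C}\operatorname{diam}I'$ by Lemma 3.2. By maximality, the distances from any point of $I''$ to its two endpoints sum to at most $2^\vartheta b$. Thus $I''$ stays within $C\sqrt\vartheta\,b$ of its chord, with $C$ absolute.

For each dyadic $\ell\in[t^{-11},r]$, take the straight tubes meeting $\overline D$ whose centres lie on a grid of mesh $c\varepsilon_0\ell$ and whose directions lie in a $c\varepsilon_0$-net. Each scale contributes bounded total volume. If $\vartheta$ is small in terms of $\varepsilon_0$, a subarc of $I''$ crosses such a tube with $b/4\le\ell\le b/2$. Now apply (3.4). ∎

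### 3.3. Refinement of a tube

Consider a tube inside a ball where (3.2) holds. In the coordinates $(s,z)$, the field $\nabla P$ has components $\partial_sP$ and
$$
Y(s,z)=\big(\nabla_yP-c'(s)\,\partial_sP\big)(s,c(s)+z).
$$
Taking suprema over the tube, define
$$
\delta=\sup|\nabla P|,\qquad \Lambda=w^{-1}\sup|Y|.
$$
The longitudinal and transverse rates of motion are $\delta/\ell$ and $\Lambda$.

**Lemma 3.4.** *For every integer $k\ge4$ there are $\beta\in(0,1/4)$ and $K,\varepsilon_1>0$ with the following property. Suppose that the tube is crossed by an arc and satisfies*
$$
\deg c<k,\qquad \sup_J|c'|\le\varepsilon_1,\qquad \ell\le r,\qquad t^{-14}\le w/\ell\le\varepsilon_1.
$$

1. *If $\Lambda\le K\delta/\ell$, every crossing arc $\gamma$ lies in $S_\varepsilon$ with $\varepsilon=C[u]_\gamma/\ell^2$.*
2. *If $\Lambda>K\delta/\ell$, there is a finite family of child tubes such that every crossing arc has a subarc crossing a child. The children have width $\beta w$ and length $\beta^{2/k}\ell$, and their total volume is at most $\beta$ times that of the parent. Their axes have degree below $k$, lie within $3w$ of $c$, and have derivatives within $C(n,k)w/\ell$ of $c'$.*

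*Proof.* Write $H=\nabla^2P$. The functions $\nabla P$, $H$ and $Y$ are polynomials of bounded degree in $(s,z)$. Markov's inequality in $s$ and in $z$ gives
$$
|H\,(1,c')^\top|\le C\delta/\ell,\qquad |D_zY|\le C\Lambda,\qquad\text{where } D_zY=H_{yy}-c'\otimes H_{sy}.
$$
For small $\varepsilon_1$, these imply
$$
\sup|H|\le C(\Lambda+\delta/\ell). \tag{3.5}
$$
The tube is crossed, so $\delta\ge t^{-5}/2$. Also $M\ell\le1$, and $\operatorname{tr}D_zY=\Delta P-(H_{ss}+c'\cdot H_{sy})$. Hence (3.2) yields
$$
|\operatorname{tr}D_zY|\le C\delta/\ell,\qquad |D_zY-D_zY^\top|\le C\varepsilon_1(\Lambda+\delta/\ell). \tag{3.6}
$$

*Part 2.* Fix $\beta$ small in terms of $n$ and $k$, as specified below. Suppose the claim fails along a sequence with $K\to\infty$, $\varepsilon_1\to0$ and $t\to\infty$.

Rescale $s$ by $\ell$, $z$ by $w$ and time by $1/\Lambda$, so that the tube becomes $[0,1]\times\{|z|\le1\}$. The polynomials $Y/(\Lambda w)$ have supremum one. Along a subsequence they converge to a nonzero polynomial. By (3.6), the limit is $\nabla_zW$ for a polynomial $W(s,z)$ that is harmonic in $z$. Since $\Lambda w\ge t^{-19}$, the error in (3.2) is negligible. Every crossing arc therefore satisfies, uniformly,
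$$
\dot s=o(1),\qquad \dot z=\nabla_zW(s,z)+o(1). \tag{3.7}
$$

For fixed $s$, the field $\nabla_zW$ is the conjugate of a complex polynomial of degree below $n$. Apart from boundedly many $s$, it has at most $n$ zeros. Semialgebraic cell decomposition gives a closed interval $J'\subset[0,1]$, of length at least $c(n,k)$, over which:

- the zeros in $\{|z|\le2\}$ form at most $n$ disjoint smooth graphs $\zeta_i$;
- each difference $W(s,\zeta_i(s))-W(s,\zeta_j(s))$ has constant sign, possibly zero;
- the derivatives of the $\zeta_i$ up to order $k$ are bounded by $C(n,k)$.

For the last property, subdivide until the components of all derivatives up to order $k+1$ have constant sign. Then keep the middle third of the longest interval, and apply the mean value theorem repeatedly.

Fill $J'$ with consecutive intervals of length $\beta^{2/k}$. Over each interval and for each $i$, take the tube of width $\beta$ about the Taylor polynomial of $\zeta_i$ of degree $k-1$. In the original coordinates, these are the children. For small $\beta$, the Taylor error is at most $C\beta^2\le\beta/2$, and the relative total volume is at most $n\beta^2\le\beta$.

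It remains to show that a crossing arc follows a single graph for long enough. Pass to a subarc that lies over $J'$ and joins its ends. The ordering of the critical values is constant. So there is a smooth function $\phi(s,v)$, with $\partial_v\phi>0$, such that
$$
\mathcal L(s,z)=\phi(s,W(s,z))
$$
equals a constant integer in $\{1,\dots,n\}$ on each graph. Call this integer the label of the graph. By (3.7),
$$
\dot{\mathcal L}=\partial_v\phi\,|\nabla_zW|^2+o(1).
$$

Let $N_\rho$ be the union of the $\rho$-neighbourhoods of the graphs in the variable $z$. Choose $\rho\le\beta/2$ so small that these neighbourhoods are disjoint, and let $\rho'\le\rho/2$. Far along the sequence, $\dot{\mathcal L}\ge c(\rho')>0$ outside $N_{\rho'}$. Each excursion from $N_{\rho'}$ thus takes bounded time and changes $s$ by $o(1)$.

A completed excursion that leaves $N_\rho$ increases $\mathcal L$ by at least a constant $c(\rho)>0$ independent of $\rho'$. If $\rho'$ is small enough, it must therefore end at a graph with a larger label. An excursion that stays in $N_\rho$ returns to the same graph. Counting the incomplete ones at the two ends, at most $n+1$ excursions leave $N_\rho$.

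Remove these excursions. At most $n+2$ pieces remain, each within $\rho$ of one graph, and their projections cover $J'$ up to length $o(1)$. One projection has length at least $|J'|/(n+3)$. If $3\beta^{2/k}$ is smaller than this, the corresponding piece contains an arc crossing a child. This contradiction proves Part 2 and fixes $K$.

*Part 1.* Decrease $\varepsilon_1$ until $K\varepsilon_1$ is small. By (3.5), $|H|\le CK\delta/\ell$, so $\nabla P$ varies by at most $\delta/4$ across each section. By Markov's inequality, $|\nabla P|\ge\delta/2$ on all sections over some interval of length $c\ell$. Hence $[u]_\gamma\ge c\delta\ell$.

Markov's inequality also gives
$$
|(\nabla P\cdot\nabla)H|\le C(\delta/\ell+\Lambda)\sup|H|\le C(\delta/\ell)^2.
$$
By (3.2), $\gamma\subset S_{C\delta/\ell}$. The claim follows from $\delta/\ell\le C[u]_\gamma/\ell^2$. ∎

### 3.4. Proof of Proposition 3.1

Choose $k\ge200/\eta$, take the constants of Lemma 3.4, and start from the tubes of Lemma 3.3 with $\varepsilon_0\ll\varepsilon_1$. To each initial tube attach the Taylor polynomial at one of its points in $\overline D$. Use this polynomial for all its descendants.

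Discard tubes that no arc crosses. Stop at tubes covered by Part 1, and replace the others by their children. Continue to the first generation $i$ with $\beta^i\le t^{-13}$. The ratio $w/\ell$ at least halves in each generation, so the slopes of the axes remain below $C\varepsilon_0\le\varepsilon_1$. The ratio also remains above $t^{-14}$. Lemma 3.4 thus applies throughout.

Let $Z$ be the union of the tubes of generation $i$. Then $|Z|\le Ct^{-13}\log t\le t^{-12}$.

The given arc has a subarc $\gamma$ that crosses either a stopped tube or a tube of generation $i$. The length of this tube is at least $ct^{-26/k}$ times that of its initial ancestor. Passing to a subarc cannot increase $[u]$, so $\ell^2/[u]_\gamma\ge Tt^{-2\eta/3}$. The proposition follows from (3.1) and Part 1 of Lemma 3.4. ∎

## 4. The probability of a trap

### 4.1. Two elliptic lemmas

The following lemmas are proved in Appendices A and B. The first is a quantitative version of the local expansions of Bers [5]. For a vector field $F$ on the unit ball, put
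$$
\|F\|_{(s)}=\sup_{0<\rho\le1}\rho^{-s-3/2}\|F\|_{L^2(B_\rho)}.
$$
A *solution* means an $H^1$ solution of $\nabla\cdot(e^g\nabla\varphi)=0$.

**Lemma 4.1.** *Fix an irrational $\alpha\in(0,1)$ and an integer $m_0\ge2$. Suppose that the Hölder seminorm $\eta=[g]_{C^\alpha(B_1)}$ is sufficiently small.*

1. *For each homogeneous harmonic polynomial $p$ of degree $m\in\{1,\dots,m_0\}$, there is a solution $\varphi_p$ on $B_1$, linear in $p$, with $\|\nabla(\varphi_p-p)\|_{(m-1+\alpha)}\le C\eta|p|$.*
2. *For each solution $\varphi$ on $B_1$, there are homogeneous harmonic polynomials $p_1,p_2$ of degrees one and two, linear in $\varphi$, such that*
$$
|p_1|+|p_2|+\|\nabla(\varphi-\varphi_{p_1}-\varphi_{p_2})\|_{(2)}\le C\|\nabla\varphi\|_{L^2(B_1)}.
$$

**Lemma 4.2.** *There is $c_0>0$ such that, on $\mathcal G_t$, we have $|\nabla u|\ge e^{-CM}$ within distance $2c_0/M$ of $\partial D$. Moreover, $\int_B|\nabla u|^2\ge t^{-o(1)}$ uniformly over balls $B\subset D$ of radius $M^{-4}$.*

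### 4.2. The distribution of the derivatives

Let $\mathcal J\varphi(x)\in\mathbb R^{3+5+7}$ consist of $\nabla\varphi(x)$ and the trace-free parts of $\nabla^2\varphi(x)$ and $\nabla^3\varphi(x)$. Put $D_t=\{x\in D:\operatorname{dist}(x,\partial D)\ge c_0/M\}$.

**Proposition 4.3.** *Let $\nu\ge20$. There is an absolute constant $C_*$ such that, uniformly over Borel sets $A$, over $r\in[1/t,1]$, and over $x,x'\in D_t$ with $|x-x'|\ge r$,*
$$
\mathbb P\{\mathcal Ju(x)\in A,\ \mathcal G_t\}\le t^{o(1)}|A|, \tag{4.1}
$$
$$
\mathbb P\{(\mathcal Ju(x),\mathcal Ju(x'))\in A,\ \mathcal G_t\}\le r^{-C_*}t^{o(1)}|A|. \tag{4.2}
$$

*Proof.* We prove (4.2). The same argument with one point and $r=1$ proves (4.1). Write $X\preceq X'$ if $X\le r^{-C}t^{o(1)}X'$ with $C$ absolute.

Fix $g\in\mathcal G_t$ and a unit vector in $\mathbb R^{30}$. Let $\lambda(\varphi)$ be its scalar product with $(\mathcal J\varphi(x),\mathcal J\varphi(x'))$. Applying $\lambda$ to one variable of the Dirichlet Green function gives a function $G$ with
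$$
-\nabla\cdot(\kappa\nabla G)=\lambda,\qquad G|_{\partial D}=0.
$$
At distances $t^{-o(1)}$ from the poles $x,x'$, its derivatives up to order $n$ are bounded by $t^{o(1)}$. If $h$ vanishes near the poles, differentiating (2.1) with respect to $g$ in the direction $h$ gives
$$
\partial_h\lambda(u)=-\int_Dhf,\qquad f=\kappa\nabla u\cdot\nabla G. \tag{4.3}
$$
We look for a direction in which this derivative is not too small.

*Step 1: a lower bound for $G$.* By Runge approximation, there is an absolute $m_0$ such that harmonic polynomials of degree at most $m_0$ realize every value of $(\mathcal Jp(0),\mathcal Jp(e))$, for any unit vector $e$. Let $R=c/M$ with $c$ small, and let $b=|x-x'|$.

Suppose first that $b\le R/2$, and apply Lemma 4.1 on $B(x,R)$. If $p$ has degree $m$, the rescaled solution $(b/R)^{-m}\varphi_p(b\,\cdot/R)$ is close to $p$ in $C^3(B_{3/2})$, up to a constant. This follows from Part 1 and Schauder estimates. Surjectivity is stable under small perturbations, so there is a solution $\varphi$ on $B(x,R)$ with
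$$
\lambda(\varphi)\ge1,\qquad \|\varphi\|_{H^1}\le r^{-m_0}t^{o(1)}.
$$
If $b>R/2$, construct $\varphi$ in the same way on a ball of radius $R/4$ about the pole that carries the larger part of $\lambda$.

Let $N(\rho)$ be the supremum of $|G|$ outside the $\rho$-neighbourhood of the poles. Testing the equation for $G$ against $\varphi$ times a cutoff gives $N(R/50)\succeq1$. On the other hand, $N(R/100)\le t^{o(1)}$.

Divide $[R/100,R/50]$ into $\lceil\log t\rceil$ equal parts. Some consecutive radii $\rho'<\rho''$ satisfy $N(\rho')\le CN(\rho'')$. By the maximum principle, $N:=N(\rho'')$ is attained at distance $\rho''$ from the poles. The interior gradient estimate now shows that
$$
|G|\ge N/2\ \text{ on a ball of radius }M^{-4}\text{ in }D,\qquad N\succeq1. \tag{4.4}
$$

*Step 2: a lower bound for $f$.* Put $F(v)=v^2/(1+v^2)$. Let $\chi$ be a cutoff that vanishes within $\rho_1/2$ of the poles and equals one beyond distance $\rho_1$. Testing (2.1) against $u\chi F(G/N)$ gives
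$$
\int\chi\,\kappa|\nabla u|^2F(G/N)
=-\frac1N\int u\chi F'(G/N)f-\int uF(G/N)\,\kappa\nabla u\cdot\nabla\chi. \tag{4.5}
$$
For $\rho_1\le R/200$, the left side is at least $t^{-o(1)}$, by (4.4) and Lemma 4.2. The last term is at most $t^{o(1)}\rho_1^2$ in absolute value. A suitable choice $\rho_1=t^{-o(1)}$ thus gives $\int\chi|f|\succeq1$, and hence $\int\chi f^2\succeq1$.

Extend $h=\chi f$ to the torus by a bounded extension operator. By (4.3),
$$
|\partial_h\lambda(u)|\succeq1,\qquad \|h\|_{C^{n-1}}\le t^{o(1)}.
$$

*Step 3: reduction to finitely many coefficients.* The Fourier coefficients of $h$ are at most $t^{o(1)}(1+\omega_j)^{1-n}$. Schauder estimates give $|\partial_{e_j}\lambda(u)|\le t^{o(1)}(1+\omega_j)^3$. Frequencies above $\Omega$ therefore contribute at most $t^{o(1)}\Omega^{7-n}$ to $\partial_h\lambda(u)$.

We can thus choose $\Omega$, independently of $g$ and $\lambda$, such that $\Omega^{n-7}\preceq1$ and some mode with $\omega_j\le\Omega$ satisfies $|\partial_{e_j}\lambda(u)|\succeq1$. Since $\nu+3/2\le2(n-7)$, all these modes have $\sigma_j\succeq1$. This is why $C_*$ does not depend on $\nu$.

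Regard $(\mathcal Ju(x),\mathcal Ju(x'))$ as a function of the coefficients $\xi_j$ with $\omega_j\le\Omega$. Their number is $\preceq1$, and on $\mathcal G_t$ so is their size. We have shown that the smallest singular value of the derivative is $\succeq1$ on $\mathcal G_t$. By the Cauchy–Binet formula, some $30\times30$ minor is $\succeq1$.

There are $\preceq1$ possible minors. Fix one, and condition on all coefficients other than its 30 variables. The first two derivatives in these variables are at most $t^{o(1)}$ within unit distance of $\mathcal G_t$. Hence the part of $\mathcal G_t$ where this minor is large can be covered by $\preceq1$ cubes, on each of which the map is injective with Jacobian $\succeq1$. The Gaussian density is bounded, so a change of variables proves (4.2). ∎

**Corollary 4.4.** *Let $\nu\ge20$. Uniformly in $x\in D$ and $0<\varepsilon\le t^{-1/2}$,*
$$
\mathbb P\{x\in S_\varepsilon,\ \mathcal G_t\}\le t^{o(1)}\varepsilon^{11}.
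$$

*Proof.* By Lemma 4.2, we may assume $x\in D_t$. Write $\mathcal Ju(x)=(V,H,A)$. On $S_\varepsilon$, the equation gives $|\nabla\Delta u|\le CM\varepsilon$. Hence
$$
|H|\le\varepsilon,\qquad |A|\le M^C,\qquad |A[V]|\le CM\varepsilon^2.
$$
Differentiation in a unit direction maps harmonic cubics onto harmonic quadratics, with singular values independent of the direction. The set of such triples therefore has volume at most
$$
M^C\varepsilon^5\int_{\mathbb R^3}\min\{1,(\varepsilon^2/|V|)^5\}\,dV\le CM^C\varepsilon^{11}.
$$
Now apply (4.1). ∎

## 5. Application to late breakthrough

### 5.1. The upper bound

Set $a=1/(56+C_*)$ and $\nu_0=20/a+5$. Let $\nu\ge\nu_0$ and $r=t^{-a}$, and fix a small $\eta>0$. Let $E_t$ be the set of points whose gradient trajectories do not reach the outlet by time $t$. We work on $\mathcal G_t$, and expected volumes below are restricted to this event.

The gradient flow preserves $\kappa\,dx$. For any measurable set $A$, it follows that
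$$
\big|\{x\in E_t:\text{ the path spends time at least }T\text{ in }A\text{ during }[0,t]\}\big|\le e^{2M}\,\frac tT\,|A|. \tag{5.1}
$$

If the speed falls below $t^{-5}$, then by (2.3) it is below $2t^{-5}$ for a time $M^{-C}$. By (5.1), Lemma 4.2 and (4.1), the starting points of such paths have expected volume at most $t^{-14+o(1)}$.

Cut every other path from $E_t$ into consecutive arcs of diameter $r$, allowing the last to be smaller. By Lemma 3.2, there are at most $Cr^{-3}\log t$ arcs, and a ball of radius $10r$ contains at most $C\log t$ of them. Call an arc *long* if its duration is at least $tr^4$. The long arcs account for at least half of the total time. Thus one of two cases occurs.

*Case 1: some arc has duration at least $ct/\log t$.* By Proposition 3.1, the path spends time at least $t^{1-2\eta}$ in $Z\cup S_{t^{-1+2\eta}}$. By (5.1) and Corollary 4.4, the expected volume of the starting points is at most $t^{-11+24\eta+o(1)}$.

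*Case 2: two long arcs are at distance at least $3r$.* Put $\varepsilon=t^{-1+4a+\eta}$. Apply Proposition 3.1 to both arcs. The path spends time at least $1/\varepsilon$ either in $Z$ or in
$$
S'=\{x\in S_\varepsilon:\ |x-x'|\ge3r\text{ for some }x'\in S_\varepsilon\}.
$$
The first alternative contributes volume at most $t^{-12+4a+\eta+o(1)}\le t^{-11}$.

For the second, move $x'$ to the nearest point of a grid of mesh $\varepsilon$. The gradient and Hessian are then at most $M^C\varepsilon$ at both points. These are 16 scalar conditions, and there are $O(\varepsilon^{-3})$ grid points. By (4.2),
$$
\mathbb P\{x\in S',\ \mathcal G_t\}\le r^{-C_*}t^{o(1)}\varepsilon^{13}.
$$
By (5.1), the expected volume of the starting points is at most
$$
t^{1+o(1)}\varepsilon^{14}r^{-C_*}=t^{-12+14\eta+o(1)}.
$$

Since $\eta$ is arbitrary and $\mathbb P(\mathcal G_t^c)$ is negligible, $\mathbb E|E_t|\le t^{-11+o(1)}$. Physical and gradient times differ by a factor $t^{o(1)}$ on $\mathcal G_t$. Therefore
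$$
\int_D\mathbb P\{\tau(x)>t\}\,dx\le t^{-11+o(1)}. \tag{5.2}
$$

### 5.2. Proof of Theorem 2.2

Now let $\nu>0$ be arbitrary. Fix $x\in D$, a ball $B\Subset D$ centred at $x$, and an irrational $\alpha\in(0,\min\{\nu,1\})$. The argument is the same for periodic and no-flux sides.

*Step 1: a model trap.* Choose a nonzero homogeneous harmonic cubic $p$, centred at $x$, such that $0<\frac12+p<1$ on $\overline B$. For $h\in C_c^\infty(B\setminus\{x\})$, solve the conductivity equation in $B$ with coefficient $e^h$ and boundary value $\frac12+p$. The solution is harmonic near $x$. Its linear and quadratic Taylor terms at $x$ form a vector in $\mathbb R^8$, which vanishes when $h=0$.

The derivative of this vector at $h=0$ is onto. Otherwise, as in (4.3), a nonzero multipole Green function $G$ of $B$ would satisfy $\nabla p\cdot\nabla G=0$ away from $x$. Letting $\rho_1\to0$ in the analogue of (4.5) would give $\int_B|\nabla p|^2F(G)=0$, which is impossible.

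We can therefore choose $h_1,\dots,h_8$ such that the resulting map $\Phi(b)$, defined with $h=b\cdot\mathbf h:=\sum b_ih_i$, has $\Phi(0)=0$ and invertible $D\Phi(0)$.

*Step 2: realizing the trap in the cell.* We use highly conducting inclusions, as in [1, 8]. Cover almost all of $\partial B$ by finitely many small disjoint closed caps. Label them 0 or 1 so that the label function approximates $\frac12+p$ weak-$*$ in $L^\infty(\partial B)$.

Join each cap labelled 0 to the inlet, and each cap labelled 1 to the outlet, by a Lipschitz wire in $D\setminus\overline B$. In three dimensions these wires can be chosen with disjoint closures. Give them conductivity $N$, and use $e^{b\cdot\mathbf h}$ elsewhere, with $|b|\le1$.

A competitor that is constant on each wire bounds the Dirichlet energy independently of $N$. Thus $\int_{\rm wires}|\nabla u|^2=O(1/N)$. By the Poincaré and trace inequalities, the trace of $u$ on each cap tends to its label. The solution is continuous in $H^1$ under bounded almost-everywhere convergence of $g$. We may therefore replace the discontinuous log-conductivity of the wires by a smooth function supported in them.

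Since $0\le u\le1$, a diagonal argument gives smooth functions $g_i$, vanishing on $B$, such that the solutions for $g_i+b\cdot\mathbf h$ have traces on $\partial B$ converging weak-$*$ to $\frac12+p$. These solutions converge inside $B$ to those of Step 1.

The corresponding maps $\Phi_i(b)$ have uniformly bounded derivatives up to second order. Indeed, energy estimates bound the $b$-derivatives of $\nabla u$ in $L^2(B)$ by $C\|\nabla u\|_{L^2(\operatorname{supp}\mathbf h)}$, and Caccioppoli's inequality bounds this independently of $i$. Hence $\Phi_i\to\Phi$ in $C^1$. Fix $g_*=g_i$ such that $\Phi_i$ has a nondegenerate zero in $\{|b|<1\}$.

*Step 3: nearby rough fields.* Let $B'\subset B$ be a ball about $x$ on which all $h_i$ vanish, and let $g$ be close to $g_*$ in $C^\alpha$. Define $\Phi_g(b)=(p_1,p_2)$ by applying Lemma 4.1 on $B'$ to the solution for $g+b\cdot\mathbf h$. The linear functional used here does not depend on $b$. The first two derivatives of $\Phi_g$ are therefore uniformly bounded.

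As $g\to g_*$, we can pass to the limit in the estimates of Lemma 4.1. This identifies the limits of $p_1,p_2$ as Taylor terms, so $\Phi_g\to\Phi_i$ pointwise, and hence in $C^1$. By the inverse function theorem, there is a neighbourhood $\mathcal N$ of $g_*$ such that
$$
\big|\{|b|\le1:\ |p_1|\le\rho^2,\ |p_2|\le\rho\}\big|\ge c\rho^{11} \tag{5.3}
$$
for all $g\in\mathcal N$ and all small $\rho$. For these $b$, Lemma 4.1 and the interior gradient estimate give $|\kappa\nabla u|\le C\rho^2$ on $B(x,\rho)$. Every path from $x$ then takes time at least $c_1/\rho$ to leave this ball.

*Step 4: the Gaussian measure.* Since $g_*$ is smooth, $\mathbb P(\mathcal N)>0$. Let $A$ be the set of fields with $\tau(x)\ge c_1/\rho$. The Cameron–Martin formula gives
$$
\mathbb P(A)=\mathbb E\big[\mathbf 1_A(g+b\cdot\mathbf h)\,R_b(g)\big],
$$
where $\inf_{|b|\le1}R_b(g)>0$ almost surely. Average over $|b|\le1$, restrict to $g\in\mathcal N$, and use (5.3). This gives $\mathbb P(A)\ge c\rho^{11}$. Taking $\rho=c_1/(2t)$ proves the theorem for large $t$, and monotonicity gives it for $t\ge1$. ∎

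**Remark 5.1.** Step 2 produces a smooth conductivity with $\tau(x)=\infty$. So, for interior release, the failure sets $\{\tau(x)>t\}$ do not recede to infinity in the Cameron–Martin norm. In this respect they resemble the thin-annulus test of [10] more than a Gaussian tail event.

### 5.3. Proof of Theorem 2.1

Theorem 2.2, Fatou's lemma and (5.2) give the assertion for uniform release.

For inlet release, let $v=\kappa\,\partial_1u>0$ be the inflow velocity. Almost every point of $D$ lies on a path from the inlet. To see this, consider the points whose backward paths never leave $D$. By Poincaré recurrence and the strict monotonicity of $u$ along nonconstant paths, almost all of them are stagnation points. By (4.1), the stagnation set has volume zero almost surely.

Incompressibility now gives
$$
|\{x\in D:\tau(x)>t\}|=\int_{\rm inlet}(\tau(y)-t)_+\,v(y)\,dy.
$$
By lateral stationarity, $Q(t)=\mathbb E[v(y)\mathbf 1_{\{\tau(y)>t\}}]$ does not depend on $y$. Taking expectations yields
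$$
\int_t^\infty Q(s)\,ds=t^{-11+o(1)}.
$$
Since $Q$ is nonincreasing, for every $\eta>0$,
$$
tQ(2t)\le t^{-11+o(1)},\qquad t^{1+\eta}Q(t)\ge\int_t^{t^{1+\eta}}Q(s)\,ds=t^{-11+o(1)}.
$$
Thus $Q(t)=t^{-12+o(1)}$.

Finally, $e^{-CM}\le v\le e^{CM}$ on $\mathcal G_t$, by Lemma 4.2 and (2.3). Also $\mathbb Ev^2<\infty$, by Schauder estimates and Fernique's theorem. Removing the weight $v$ therefore changes $Q(t)$ only by a factor $t^{o(1)}$ and a superpolynomially small error. ∎

## 6. Future work

The upper bound uses high smoothness to replace $u$ by a polynomial on balls of radius $t^{-a}$. We have not proved it for rough Matérn priors, although we expect the same exponents. The Gaussian covariance, $\nu=\infty$, is not covered either, because our proofs need a Cameron–Martin space that contains localized perturbations.

With no-flux sides, fewer conditions are needed to create a degenerate stagnation point on a wall or an edge. Theorem 2.2 still applies, but the true tail may be heavier.

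Our results are asymptotic, and the prefactors may be very small when the variance is small. Locating the onset of the power law is a natural task for rare event methods such as that of [10].

## Appendix A. Proof of Lemma 4.1

We use the classical pointwise Schauder estimate for the Laplacian [7]. Let $s>0$ be a noninteger, and suppose that $\Delta f=\nabla\cdot F$ in $B_1$. Then there is a harmonic polynomial $q$ of degree below $s+1$, unique up to a constant, such that
$$
\|\nabla q\|_{L^\infty(B_1)}+\|\nabla(f-q)\|_{(s)}\le C\big(\|F\|_{(s)}+\|\nabla f\|_{L^2}\big). \tag{A.1}
$$
Taking $f\in H_0^1(B_1)$ defines a linear operator $T_sF=\nabla(f-q)$, bounded in $\|\cdot\|_{(s)}$.

Write the equation as $\Delta\varphi=\nabla\cdot(b\nabla\varphi)$, where $b=1-e^{g-g(0)}$ satisfies $|b(x)|\le C\eta|x|^\alpha$.

For Part 1, take $s=m-1+\alpha$ and solve $F=T_s(b\nabla p+bF)$ by a Neumann series. Then $F$ is a gradient with $\|F\|_{(s)}\le C\eta|p|$. Define $\varphi_p$ by $\nabla\varphi_p=\nabla p+F$ and $\varphi_p(0)=0$.

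For Part 2, interior estimates bound $\|\nabla\varphi\|_{(0)}$. Suppose that a solution $\psi$ has controlled norm $\|\nabla\psi\|_{(s)}$, where $s=j\alpha$. Apply (A.1) with exponent $s+\alpha$. Up to a constant, $q$ can contain only a homogeneous term of degree $m$ with $s\le m-1<s+\alpha$. By Part 1, $\|\nabla(\psi-\varphi_q)\|_{(s+\alpha)}$ is then controlled.

Iterate from $s=0$, subtracting $\varphi_{p_1}$ and $\varphi_{p_2}$ as they arise. At the first step with $s+\alpha>2$, the polynomial $q$ is a homogeneous cubic, and (A.1) directly gives the required bound in $\|\cdot\|_{(2)}$. Every step is linear. ∎

## Appendix B. Proof of Lemma 4.2

The function $(e^{Mx_1}-1)/(e^M-1)$ is a subsolution. Hence $u\ge e^{-M}$ at distance $1/M$ from the inlet. At this scale the equation has uniformly bounded smooth coefficients. The boundary Harnack inequality, Hopf's lemma and boundary Schauder estimates then give the first claim near the inlet. Near the outlet, use $1-u$.

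For the second claim we use the three-ball inequality that follows from the Carleman estimates in [6, 11]. If $\Delta\psi+W\cdot\nabla\psi+V\psi=0$ and $|\psi|\le1$ in $B_1$, then, for $\rho\le1/4$,
$$
\sup_{B_{1/2}}|\psi|\le\rho^{-C}\exp\{C(1+\|W\|_\infty^2+\|V\|_\infty^{2/3})\}\Big(\sup_{B_\rho}|\psi|\Big)^{c/\log(1/\rho)}. \tag{B.1}
$$

Suppose that $|u-u_0|\le e^{-N}$ on the concentric half of $B$, for a constant $u_0\in[0,1]$. Odd reflection of $u$ at the inlet and of $1-u$ at the outlet gives an equation with $V=0$ and $|W|\le CM$. Put $\ell=M^{-\theta}$, with $\theta>0$ small. Applying (B.1) at scale $10\ell$ gives
$$
|u-u_0|\le e^{-N_1},\qquad N_1=cN/\log M-CM^2\ell^2,
$$
on a ball of radius $\ell$ in $D$ at distance at least $\ell$ from $\partial D$.

Inside $D$, the function $e^{(g-M)/2}(u-u_0)$ satisfies an equation with $W=0$ and $|V|\le CM^2$. If $N_1>0$, apply (B.1) along chains of $O(\log(1/\ell))$ interior balls. This gives
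$$
|u-u_0|\le\exp(-c\ell^CN_1+CM^{4/3})\qquad\text{on }\{1/3<x_1<2/3\}.
$$
The flux through $\{x_1=1/2\}$ equals $\int_D\kappa|\nabla u|^2\ge e^{-M}$. By interior estimates, the oscillation of $u$ in this layer is therefore at least $e^{-CM}$. Whatever the sign of $N_1$, we conclude that
$$
N\le C\big(M^{2-2\theta}+M^{4/3+C\theta}\big)\log M.
$$
For small $\theta$, the right side is $o(\log t)$. Thus $|\nabla u|\ge t^{-o(1)}$ somewhere in the concentric half of $B$, and (2.3) gives the integral bound. ∎

## Appendix C. Proof of Proposition 2.3

We use the classical similarity principle. After reflection at the inlet and outlet, $f=\partial_1u-i\partial_2u$ is a doubly periodic function of $z=x_1+ix_2$. It satisfies $\bar\partial f=\mu f$ with $|\mu|\le\|\nabla g\|_\infty$.

Let $m$ be the mean of $\mu$. Solve $\bar\partial\psi=\mu-m$ on the torus, with $\|\psi\|_\infty\le C\|\nabla g\|_\infty$. The function $f\exp(-\psi-m\bar z+\bar mz)$ is entire and bounded, hence constant. Since $\sup|\nabla u|\ge1$, we obtain
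$$
\inf|\nabla u|\ge\exp(-C\|\nabla g\|_\infty).
$$
Along a path, $u$ increases at rate $\kappa|\nabla u|^2$, and its total increase is at most one. Thus $\tau(x)\le\exp(C\|g\|_{C^1})$, and Fernique's theorem gives the upper bound.

The constant mode in (2.2) does not affect $u$. It multiplies $\tau(x)>0$ by an independent lognormal factor, which gives the lower bound. ∎
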